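# Finding the M-Best Vertices of a Linear Program with Two Nonzeros per Row or Column

Claude

*Autonomous unpublished manuscript*

## Abstract

The M-best LP problem asks for the $M$ cheapest vertices of a linear program. It is NP-hard in general, and facet guessing solves it in polynomial time only for constant $M$. We show that it can be solved in time polynomial in $M$ and the input size when the constraint matrix has at most two nonzeros per row (in inequality form) or per column (in standard form), and the cost is bounded below. The coefficients are arbitrary rationals, and the polyhedron may be degenerate or unbounded. This covers systems with two variables per inequality and generalized network flows. With three nonzeros, the known NP-hardness applies.

The algorithm rests on a structural result for these two classes. Every vertex is optimal on a face that can be reconstructed from a constant number of cheaper vertices and a constant number of indices.

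## 1 Introduction

An LP solver returns the cheapest vertex of a polyhedron. Often that vertex is not the one we want, because it is fractional or violates a requirement that the LP does not express. We would then like to continue down the list of vertices in order of cost. This idea goes back at least to Murty's method for fixed charge problems [13]; see [7] for a survey of M-best problems.

When every vertex has few neighbors, it suffices to search the graph of the polyhedron. The difficulty is degeneracy. A vertex can have exponentially many neighbors, and perturbing the constraints can split it into exponentially many vertices.

Lindgren, Dimakis, and Klivans [11], extending [6], avoid this difficulty by *facet guessing*. The $M$th best vertex is optimal on a face obtained by making at most $M-1$ inequalities tight, so with $m$ inequalities it can be found by solving $O(m^{M-1})$ linear programs. The same bound is implicit in [2]. For growing $M$ the problem is NP-hard [2, 11]. It is tractable for polytopes with $\{0,1\}$ vertices [2, 10], where fixing a coordinate divides the vertices between two faces. That argument fails once fractional vertices appear. The branching algorithm of [11, 12] therefore skips fractional vertices without ranking them.

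**Our results:** We rank all vertices, fractional or not, for linear programs with two nonzeros per row or column. These include the LP relaxations of vertex cover, stable set and matching, as well as transportation problems and flows with gains and losses. For $M=1$, a strongly polynomial algorithm for these two classes was obtained in [5].

**Upper Bounds:** If the cost is bounded below, the $M$ best vertices can be listed in time polynomial in $M$ and the input size (Theorem 1). The algorithm is still a form of facet guessing. It may need to make many inequalities tight, but it reads almost all of them off a constant number of vertices that it has already found (Theorem 2). The degree of the polynomial is large, and we have not tried to optimize it.

For the same two classes, this gives a polynomial time algorithm for the forbidden-vertices problem of [2]. It also lets us recover the best integral vertices among the top $\mathrm{poly}(n)$ vertices, without assuming that the polytope lies in the unit cube.

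The closest earlier results list vertices in no particular order. Provan [14] handles network polyhedra and their duals, where the two nonzeros are $+1$ and $-1$. Abdullahi, Dyer, and Proll [1] allow two arbitrary nonzeros per column for simple polyhedra. Efficient enumeration is also known for $\{0,1\}$-polytopes [4] and polytopes of bounded branch-width [15]. These algorithms run in time polynomial in the total number of vertices, which can be exponentially larger than $M$.

**Hardness Results:** The number two is best possible unless P = NP. With three nonzeros per row or per column the problem is NP-hard, as an easy consequence of [2] (Proposition 3). In fact, for a network system with a single extra equation, it is already NP-hard to decide whether a list of vertices is complete [3, 9].

## 2 Definitions and Setup

We consider rational polyhedra $P\subseteq\mathbb R^n$, given by an $m\times n$ matrix $A$ in one of two forms.

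- *Row form:* $P=\{x: Ax\ge b\}$, where every row of $A$ has one or two nonzeros.
- *Column form:* $P=\{x: Ax=b,\ x\ge0\}$, where every column of $A$ has at most two nonzeros.

The row form can express variable bounds and two-variable equations. The column form can express inequalities through slack variables. It can also express a capacity $x_j\le U$: add the equation $x_j+x_j'=U$, and substitute $U-x'_j$ for $x_j$ in one of its old rows.

Throughout, $P$ has a vertex and $c^Tx$ is bounded below on $P$. Both conditions hold for every nonempty polytope. For general polyhedra, dropping the second makes even the best vertex NP-hard to find [8]. We write $L$ for the encoding length of $(A,b,c)$.

**Definition.** Given $P$, $c$ and a positive integer $M$, the *M-best LP problem* is to list $M$ distinct vertices of $P$ in order of cost, so that no omitted vertex is cheaper than a listed one. If $P$ has fewer than $M$ vertices, all of them are to be listed.

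Call $c$ *generic* if distinct vertices have distinct costs and $c^Tr>0$ for every nonzero recession direction $r$. We may assume that $c$ is generic. To achieve this, add to the objective $\varepsilon^i$ times the slack of the $i$th inequality, for every $i$. Vertices have polynomial encoding length, so for a suitable $\varepsilon=2^{-\mathrm{poly}(L)}$ this only breaks ties between vertices, lexicographically by their slack vectors. Since $P$ has a vertex, the slack vector determines the point, and both conditions follow.

For generic $c$, every nonempty face has a unique minimizer, which is a vertex of $P$. A vertex is the minimizer on a face containing it if and only if it has no cheaper neighbor in that face.

## 3 M-Best LP

**Theorem 1.** *Let $P$ be a polyhedron in row form or column form that has a vertex, and let $c^Tx$ be bounded below on $P$. Then the M-best LP problem can be solved deterministically in time polynomial in $L$ and $M$.*

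This follows from the next result, which we prove in Sections 4 and 5.

**Theorem 2.** *Given $P$ in row form or column form and a set $X$ of its vertices, one can compute in polynomial time a family $\mathcal F(X)$ of faces of $P$ with the following property. For every generic $c$, every vertex whose cheaper neighbors all lie in $X$ is the minimizer of $c$ on some face in $\mathcal F(X)$.*

**Algorithm 1** Facet Guessing from Known Vertices

> Input: $P$ in row or column form; a generic cost $c$; a positive integer $M$
>
> Set $X\leftarrow\emptyset$ and repeat $M$ times:
> 1. Minimize $c$ on every nonempty face in $\mathcal F(X)$.
> 2. If all the minimizers lie in $X$, stop.
> 3. Output the cheapest minimizer outside $X$, and add it to $X$.

*Proof of Theorem 1.* Suppose that $X$ consists of the $i$ best vertices, and let $w$ be the next one. All cheaper neighbors of $w$ lie in $X$, so by Theorem 2 it is one of the minimizers. All minimizers are vertices, so the algorithm outputs $w$. If there is no next vertex, it stops. Each round solves polynomially many linear programs of polynomial size. ∎

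**Proposition 3.** *If three nonzeros per row, or three per column, are allowed, then the M-best LP problem is NP-hard, even for polytopes and with $M$ given in unary.*

*Proof.* Given a polytope by inequalities and a list $X$ of its vertices, it is NP-hard to find the best vertex outside $X$ [2, Theorem 11]. Such a vertex can be read off a list of the $|X|+1$ best.

Every polytope is affinely isomorphic to one of polynomial size with three nonzeros per row, by introducing variables for the partial sums of each row. For columns, pass to standard form, give each variable a separate copy for each row containing it, and join the copies by a chain of equations. ∎

## 4 Guessing faces with two nonzeros per row

Let $P=\{x:Ax\ge b\}$ be in row form. For a constraint $e$, write $\ell_e(x)=A_ex$, and let $\sigma_e(x)=A_ex-b_e$ be its slack. The *ends* of $e$ are the one or two variables that it involves. A set $E$ of constraints thus defines a graph on the $n$ variables. We write
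$$\ker E=\{q:\ell_e(q)=0\text{ for all }e\in E\},\qquad E(q)=\{e\in E:\ell_e(q)=0\}.$$
For a set $I$ of constraints, $P_I$ is the face of $P$ on which they are all tight.

The algorithm uses two operations. The first reads constraints off two points. For a set $T$ of variables,
$$\mathrm{Tight}(T;u,v)=\{e:\text{ all ends of }e\text{ lie in }T,\ \ \sigma_e(u)=\sigma_e(v)=0\}.$$
The second projects a set $Y$ of points from a point $u$ onto the hyperplane of a constraint $e$:
$$\pi_{u,e}(Y)=\Big\{u+\frac{\sigma_e(u)}{\sigma_e(u)-\sigma_e(y)}\,(y-u)\ :\ y\in Y,\ \sigma_e(y)\ne\sigma_e(u)\Big\}.$$
The projected points need not lie in $P$.

**Algorithm 2** Guessing a Face in Row Form

> Input: $P$ in row form; a set $X$ of vertices
>
> 1. Set $I\leftarrow\emptyset$. Optionally return $P_I$.
> 2. Guess $u\in X$ and a constraint $e_1$. Add $e_1$ to $I$, and set $Y_1\leftarrow\pi_{u,e_1}(X)$.
> 3. For each end of $e_1$, optionally guess $y\in Y_1$ and a constraint $f$, and add $f$ and $\mathrm{Tight}(\{k:y_k\ne u_k\};u,y)$ to $I$. Optionally return $P_I$.
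> 4. Guess $v\in Y_1$ and a constraint $e_2$. Set $Z\leftarrow\{k:u_k=v_k\}$. Add $e_2$ and $\mathrm{Tight}(Z;u,v)$ to $I$, and set $Y_2\leftarrow\pi_{v,e_2}(Y_1)$.
> 5. For each end $s\notin Z$ of $e_1$ or $e_2$, optionally guess $y\in Y_2$ and a constraint $f$. With $\xi_k=(y_k-u_k)/(v_k-u_k)$ for $k\notin Z$, add $f$ and $\mathrm{Tight}(\{k\notin Z:\xi_k=\xi_s\};u,v)$ to $I$.
> 6. Return $P_I$.

Let $\mathcal F(X)$ be the set of all possible outputs. There are at most eight guesses, each of a point and a constraint. So $\mathcal F(X)$ has at most $(m|X|+1)^8$ members and can be computed in polynomial time.

For the rest of this section, fix a generic $c$ and a vertex $w$ whose cheaper neighbors lie in $X$. Let $H$ be the set of constraints tight at $w$, and let
$$K_0=\{q:\ell_e(q)\ge0\text{ for all }e\in H\}.$$
We must find guesses for which $I\subseteq H$ and $c^Tq\ge0$ on $K_0\cap\ker I$.

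The main obstacle is that a constraint can be tight at several neighbors of $w$ without being tight at $w$. We get around it with the following observation.

$(*)$ *If $w_T$ lies in the affine hull of $u_T$ and $v_T$, then $\mathrm{Tight}(T;u,v)\subseteq H$.*

The two projections let us recognize enough sets $T$ to which $(*)$ applies.

### 4.1 Three lemmas

The first lemma is a standard fact about gain graphs (see [17]).

**Lemma 4.** *Let $T$ be a connected component of the graph of $E$. The vectors in $\ker E$ supported on $T$ form either the zero space or a line spanned by a vector with no zero entry on $T$. Call $T$ "pinned" in the first case and "free" in the second. Then $\dim\ker E$ is the number of free components.*

*Proof.* An equation with two ends makes each end a nonzero multiple of the other. So one coordinate of $T$ determines all the others through nonzero factors. The kernel is the direct sum of the contributions of the components. ∎

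Call an extreme ray of a pointed polyhedral cone $K$ *improving* if $c$ is negative on it. Given a finite set $Y$, a *marker* of $K$ is a point $y\in Y$ such that $y-w$ generates an improving extreme ray of $K$. We say that $Y$ *marks* $K$ if every improving extreme ray has a marker.

The set $X$ marks $K_0$. If $Y$ marks $K$, it also marks every face of $K$. If a marked cone has no marker, then $c$ is nonnegative on it.

The next lemma passes to the classical vertex figure of an extreme ray. Choosing the cheapest marker ensures that the new cone is still marked.

**Lemma 5.** *Let $Y$ mark $K$, let $u$ be a marker of least cost, and put $g=u-w$. Let $e\in H$ satisfy $\ell_e\ge0$ on $K$ and $\ell_e(g)>0$. Then*
$$K'=(K+\mathbb Rg)\cap\ker\{e\}$$
*is a pointed cone, and it is marked by $\pi_{u,e}(Y)$.*

*Proof.* The cone $K'$ is the image of $K$ under $\varphi(q)=q-\frac{\ell_e(q)}{\ell_e(g)}g$. If $q,q'\in K$ and $\varphi(q)=-\varphi(q')$, then $q+q'$ is a nonnegative multiple of $g$. Since $g$ is extreme, so are $q$ and $q'$, and thus $\varphi(q)=0$. Hence $K'$ is pointed.

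Every improving extreme ray of $K'$ is generated by some $h=\varphi(q)$, where $q$ generates an extreme ray of $K$. We have $q=h+tg$ with $t\ge0$, so $c^Tq<0$. Rescale $q$, $h$ and $t$ so that $y=w+q$ is a marker. By the choice of $u$,
$$c^Tg\ \le\ c^Tq\ =\ c^Th+t\,c^Tg\ <\ t\,c^Tg .$$
Since $c^Tg<0$, this gives $t<1$. Now $\sigma_e(y)=t\,\sigma_e(u)$, so $\pi_{u,e}(Y)$ contains the point
$$u+\frac{y-u}{1-t}=w+\frac{h}{1-t}.$$
This is a marker for the ray of $h$. ∎

The last lemma removes a whole family of directions with one guess.

**Lemma 6.** *Let $E$ be a set of constraints, $s$ a variable, and $Q$ a nonempty finite set of vectors. For $q\in Q$, let $T(q)$ be the component of $s$ in the graph of $E(q)$, and let $C(q)$ be the set of constraints of $E(q)$ with ends in $T(q)$. Suppose that for every $q\in Q$, some constraint of $E\setminus E(q)$ has an end in $T(q)$. Then there are $q^*\in Q$ and $f\in E$ such that no vector of $Q$ lies in $\ker(C(q^*)\cup\{f\})$.*

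*Proof.* Choose $q^*$ with $|C(q^*)|$ maximum, and choose $f\in E\setminus E(q^*)$ with an end in $T(q^*)$. If $q\in Q$ lay in that kernel, we would have $T(q)\supseteq T(q^*)$ and $C(q)\supseteq C(q^*)\cup\{f\}$. This contradicts maximality. ∎

### 4.2 Proof of Theorem 2 in row form

If $K_0$ has no marker, we return $P$ in Step 1.

**The first projection (Step 2).** Otherwise, let $u$ be a cheapest marker of $K_0$ and put $g=u-w$. Choose $e_1\in H$ with $\ell_{e_1}(g)>0$, and let $E_1=H(g)$. Since $g$ is extreme, $\ker E_1=\mathbb Rg$.

Adding $\mathbb Rg$ to a cone removes exactly the inequalities that are strict at $g$. So by Lemma 5, the set $Y_1$ marks the pointed cone
$$K_1=\{q:\ell_e(q)\ge0\text{ for }e\in E_1,\ \ \ell_{e_1}(q)=0\}.$$

**Removing partial markers (Step 3).** Let $y=w+q$ be a marker of $K_1$. Since $q$ is extreme, $\ker(E_1(q)\cup\{e_1\})=\mathbb Rq$. Therefore $\ker E_1(q)=\mathrm{span}(g,q)$ has dimension two, and the graph of $E_1(q)$ has exactly two free components.

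The nonzero vector $y-u=q-g$ lies in this kernel. By Lemma 4, its support is either one free component or the union of both. Call $y$ *partial* in the first case and *full* in the second.

Let $y$ be partial, and let $T=\{k:y_k\ne u_k\}$ be that component. It has three properties.

- $T$ contains an end of $e_1$, because $\ell_{e_1}(y-u)=-\ell_{e_1}(g)\ne0$.
- Some constraint of $E_1\setminus E_1(q)$ has an end in $T$. Indeed $q\notin\ker E_1$, so some $f\in E_1$ has $\ell_f(y-u)=\ell_f(q)\neq0$.
- $\mathrm{Tight}(T;u,y)$ is exactly the set of constraints of $E_1(q)$ with ends in $T$. Indeed, $E_1(q)$ consists of the constraints tight at all of $w$, $u$ and $y$. On $T$ the vector $g$ is a multiple of $y-u$, so tightness at $w$ follows from $(*)$.

For each end $s$ of $e_1$, consider the partial markers whose set $T$ contains $s$. If there are any, apply Lemma 6 to $E_1$, $s$ and their vectors $y-w$. By the third property, the resulting set $C(q^*)\cup\{f\}$ can be guessed in Step 3.

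Let $J_1\subseteq E_1$ be the union of these at most two sets. Then every marker of the face
$$F_1=K_1\cap\ker J_1$$
is full. If $F_1$ has no marker, we return $P_I$ with $I=J_1\cup\{e_1\}$. This is correct because $K_0\cap\ker I\subseteq F_1$.

**The second projection (Step 4).** Otherwise, let $v$ be a cheapest marker of $F_1$, and put
$$h=v-w,\qquad \Delta=v-u=h-g.$$
Choose $e_2\in E_1$ with $\ell_{e_2}(h)>0$. Then
$$\ell_{e_1}(g)>0,\qquad \ell_{e_1}(h)=0,\qquad \ell_{e_2}(g)=0,\qquad \ell_{e_2}(h)>0. \tag{1}$$
Let $E_2=E_1(h)$, which contains $J_1$. By Lemma 5 applied to $F_1$, the set $Y_2$ marks the pointed cone
$$K_2=\{q:\ell_e(q)\ge0\text{ for }e\in E_2\}\cap\ker(J_1\cup\{e_1,e_2\}).$$

Because $v$ is full, the support of $\Delta$ is the union of the two free components of $E_2$. So the set $Z$ of Step 4 is exactly the union of the pinned components of $E_2$. The vectors $g,h\in\ker E_2$ vanish there, which means that $w$, $u$ and $v$ agree on $Z$.

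It follows that $J_Z=\mathrm{Tight}(Z;u,v)$ is the set of constraints of $E_2$ with ends in $Z$. Every vector in the face
$$F_2=K_2\cap\ker J_Z$$
therefore vanishes on $Z$.

**Removing the remaining markers (Step 5).** Let $y=w+q$ be a marker of $F_2$. Both $J_1$ and $J_Z$ are contained in $E_2(q)$, so extremality gives $\ker(E_2(q)\cup\{e_1,e_2\})=\mathbb Rq$. The vectors $g,h,q$ lie in $\ker E_2(q)$, and they are independent by (1). Hence $\dim\ker E_2(q)=3$.

The components of $E_2(q)$ inside $Z$ are pinned. Those outside $Z$ are free, because $\Delta$ restricts to a nonzero kernel vector on each of them. So there are exactly three components outside $Z$. That is, one free component of $E_2$ splits into two components $T_1,T_2$, and the other remains a single component $T_3$.

Since $y-u=q-g$ lies in $\ker E_2(q)$, the ratio $\xi_k=(y_k-u_k)/\Delta_k$ is constant on each $T_i$. Call its value there $\alpha_i$.

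Some constraint $f\in E_2\setminus E_2(q)$ joins $T_1$ to $T_2$. It satisfies $\ell_f(\Delta)=0$ and $\ell_f(y-u)=\ell_f(q)\neq0$. Therefore
$$\alpha_1\ne\alpha_2. \tag{2}$$

We claim that some end $s\notin Z$ of $e_1$ or $e_2$ has $\xi_s\ne\alpha_3$. Suppose not. Since $y=u$ and $\Delta=0$ on $Z$, the points $y$ and $u+\alpha_3\Delta$ then agree on all ends of $e_1$ and $e_2$. Both constraints are tight at $y$, and $u+\alpha_3\Delta=w+(1-\alpha_3)g+\alpha_3h$. By (1),
$$(1-\alpha_3)\,\ell_{e_1}(g)=0\qquad\text{and}\qquad\alpha_3\,\ell_{e_2}(h)=0 .$$
This forces both $\alpha_3=1$ and $\alpha_3=0$, which proves the claim.

Assign $y$ to such an end $s$, and let $T\in\{T_1,T_2\}$ be the component containing $s$. It has three properties.

- $T=\{k\notin Z:\xi_k=\xi_s\}$, by (2) and the claim.
- The constraint $f\in E_2\setminus E_2(q)$ has an end in $T$.
- $\mathrm{Tight}(T;u,v)$ is exactly the set of constraints of $E_2(q)$ with ends in $T$. Indeed, all constraints of $E_2$ are tight at $u$ and $v$. Conversely, $g$, $h$ and $q$ are multiples of $\Delta$ on $T$. So a constraint in $\mathrm{Tight}(T;u,v)$ lies in $H$ by $(*)$, and its linear form vanishes on all three vectors.

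For each end $s$ that has markers assigned to it, apply Lemma 6 to $E_2$, $s$ and their vectors $y-w$. By the first and third properties, the resulting set $C(q^*)\cup\{f\}$ can be guessed in Step 5.

Let $J_2\subseteq E_2$ be the union of these at most four sets. The face $F_2\cap\ker J_2$ has no marker, so $c$ is nonnegative on it. The algorithm returns $P_I$ with
$$I=\{e_1,e_2\}\cup J_1\cup J_Z\cup J_2\subseteq H.$$
Since $K_0\cap\ker I\subseteq F_2\cap\ker J_2$, the vertex $w$ is the minimizer on $P_I$. ∎

## 5 Guessing faces with two nonzeros per column

Let $P=\{x:Ax=b,\ x\ge0\}$ be in column form. We say that a row *contains* a variable if the corresponding coefficient is nonzero. Faces are obtained by setting variables to zero.

It is classical that a minimal dependent set of columns of such a matrix consists of a bounded number of paths (see [17]). Along each path we use the idea behind Yen's algorithm for the $k$ shortest paths [16]: follow a known solution as far as possible, and then guess one more step.

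*Proof of Theorem 2 in column form.* Fix a generic $c$ and a vertex $w$, and let $N\subseteq X$ be the set of its cheaper neighbors. If $N$ is empty, the face $P$ will do. Otherwise, we construct a face that contains $w$ and no point of $N$, using a constant number of guesses from $X$ and from the index sets.

**Eliminating variables.** Guess $u\in N$ and an index $j$ with $u_j>0=w_j$. Such an index exists because the columns in the support of $w$ are independent and $u\ne w$. Let $B=\mathrm{supp}(u)\setminus\{j\}$. The columns of $B$ are independent.

Eliminate the variables of $B$ one at a time. If the variable lies in two rows, add a multiple of the first row to the second to cancel it, and delete the first row. If it lies in one row, delete that row. Each remaining column keeps at most two nonzeros.

We obtain a system $A'x'=b'$ in the variables outside $B$. Its solutions are the restrictions $x'$ of the solutions of $Ax=b$, and $x'$ determines $x$. Substituting $u$ shows that $b'$ is $u_j$ times column $j$ of $A'$. From now on, "row" refers to this system.

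Let $S=\mathrm{supp}(w)\setminus B$. Since $u$ and $w$ are adjacent, the only dependence among the columns of $A$ in $\mathrm{supp}(u)\cup\mathrm{supp}(w)$ is $w-u$, up to scaling. This dependence involves $j$. Hence the columns of $S$ are independent in $A'$, and
$$w'\text{ is the only solution of }A'x'=b'\text{ supported in }S. \tag{3}$$

**The shape of $S$.** The vector $w'-u'$ lies in the kernel of $A'$ and has support exactly $S\cup\{j\}$. So each row $i$ that meets $S\cup\{j\}$ contains $d_i\ge2$ of these variables. There are at least $|S|$ such rows by independence, while $\sum_i d_i\le2(|S|+1)$. Therefore
$$\sum_i(d_i-2)\le2. \tag{4}$$

Call a row *terminal* if it contains $j$ or at least three variables of $S$. Call the other rows meeting $S$ *inner*. Every nonterminal row has right-hand side zero, and every inner row contains exactly two variables of $S$.

At most two rows contain $j$, and each has $1+(d_i-2)$ variables of $S$. Any other terminal row has $d_i\le3(d_i-2)$ of them. By (4), there are at most eight pairs consisting of a terminal row and a variable of $S$ in it. Guess these pairs, and call their variables *starts*. Every terminal row occurs in some pair.

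Join two variables of $S$ for each inner row containing them. This graph has maximum degree two; call its components *threads*. Every thread contains a start, since otherwise the restriction of $w'$ to the thread would be a nonzero kernel vector supported in $S$. A start lies in at most one inner row. So every thread is a path, and its starts are at its ends.

**Following a thread.** Let $s$ be a start. Write its thread as $s=s_0,s_1,\dots,s_p$, where the inner row $\rho_t$ joins $s_{t-1}$ to $s_t$. Let $Z_t$ be the set of variables outside $S$ contained in the rows $\rho_1,\dots,\rho_t$, with $Z_0=\emptyset$.

Say that $y\in N$ *follows $t$ steps* if $y_s\ne0$ and $y$ vanishes on $Z_t$. In that case each row $\rho_i$ with $i\le t$ makes $y_{s_i}$ a nonzero multiple of $y_{s_{i-1}}$. So $y$ is nonzero on $s_0,\dots,s_t$.

We can then recover these variables and $Z_t$ from $y$, $s$ and $t$. The row $\rho_i$ is the unique nonterminal row containing $s_{i-1}$ that has not yet been used. The variable $s_i$ is the only other variable of that row on which $y$ is nonzero.

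Define a set $Z(s)$ as follows. If every $y\in N$ has $y_s=0$, let $Z(s)=\emptyset$. Otherwise, guess a point $y\in N$ that follows the largest number $t$ of steps, and guess $t$.

- If $t=p$, we recover the whole thread. Call the thread *complete*, and let $Z(s)=Z_p$.
- If $t<p$, also guess $s_{t+1}$, and let $Z(s)=Z_{t+1}$.

By the maximality of $t$, every start $s$ of an incomplete thread satisfies
$$y\in N\text{ and }y\text{ vanishes on }Z(s)\ \Longrightarrow\ y_s=0. \tag{5}$$

**The face.** If all threads are complete, we know $S$. By (3), setting all variables outside $B\cup S$ to zero gives the face $\{w\}$.

Otherwise, set to zero all variables in the sets $Z(s)$, and all variables outside $S$ that lie in terminal rows. The resulting face contains $w$. Suppose that it also contains some $y\in N$. Let $z$ agree with $y$ on the complete threads and vanish elsewhere. Then $A'z=b'$, as we check row by row.

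- In a terminal row, $z$ agrees with $y$ on all variables, by (5).
- In an inner row of a complete thread, $z$ again agrees with $y$ on all variables.
- In every other row, $z$ vanishes and the right-hand side is zero.

By (3), $z=w'$. But $z$ vanishes on an incomplete thread, where $w'$ is positive. This contradiction shows that the face contains no point of $N$, so $w$ is its minimizer.

The construction guessed at most nine points of $X$ and a constant number of indices. Let $\mathcal F(X)$ consist of $P$ and the faces obtained from all possible guesses, discarding those for which a step is undefined. This family can be computed in polynomial time, without reference to $c$ or $w$. ∎

## 6 Finding the M-best integral vertices

The algorithm of [11] finds the best integral vertices by branching on faces of the unit cube. In row form or column form, we can instead rank the vertices and test each one. This needs no assumption on where the polyhedron lies, and it applies to any property that can be tested.

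**Corollary 7.** *Let $P$ and $c$ be as in Theorem 1, and fix a property of vertices that can be tested in polynomial time, such as integrality. Suppose that $P$ has at least $M$ vertices with this property, and that at most $R$ vertices cost no more than the $M$th best of them. Then the $M$ best vertices with the property, and all vertices cheaper than the last of them, can be listed in time polynomial in $L$ and $R$.*

*Proof.* Run Algorithm 1 until $M$ vertices with the property have appeared. This takes at most $R$ rounds. ∎

For the vertex cover relaxation, for example, we can list the fractional vertices that beat the integer optimum, in time polynomial in their number and the input size. These are the *confounding vertices* of [12]. Here the optimal value is found by the branching algorithm of [12] when there are no cost ties, and it also appears as the first integral vertex in our list.

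**Corollary 8.** *Let $P$ and $c$ be as in Theorem 1. Given any list $X$ of vertices of $P$, one can find in polynomial time a cheapest vertex outside $X$, or determine that none exists.*

*Proof.* Apply Theorem 1 with $M=|X|+1$. ∎
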